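\documentclass[a4paper]{amsart}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem,hyperref}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\dV}{\frac{\delta V}{\delta\mu}}
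\DeclareMathOperator*{\argmin}{arg\,min}

\title[A pointwise HJB equation under discrete time observations]{A pointwise HJB equation for stochastic optimal control under discrete time partial observations, with smooth data and compact control sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
This work concerns the control of a diffusion that is seen only through finitely many noisy, controllable measurements. Bayer, Djehiche, Rezvanova and Tempone derived Hamilton--Jacobi--Bellman (HJB) equations and a feedback rule for this problem, assuming that the value function is smooth. We remove that assumption for compact control sets, $C^3$ coefficients with bounded derivatives, positive regular likelihoods, and costs with a regular flat derivative. The volatility may be degenerate and controlled, and the costs may be nonlinear in the belief. We show that the value function has a Borel flat derivative for which the HJB equation, with the time derivative taken from the left, holds at every belief, and for which the feedback rule is necessary and sufficient for optimality. At each time the equation holds classically on a dense $G_\delta$ set of beliefs, and this characterizes the value function in a class of superdifferentiable functions. Optimal paths almost surely meet only points of differentiability in two cases: for a generic initial belief if the dynamics has backward uniqueness, and for any given initial belief after a generic perturbation of the control costs.
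\end{abstract}

\keywords{Stochastic optimal control, partial observation, Bayesian updates, flat derivative, superdifferential, optimal feedback}
\subjclass[2020]{93E20, 49L20, 49J52, 93E11}
\maketitle

\section{Introduction}

This work deals with the optimal control of a diffusion $X$ that cannot be seen directly. The controller steers $X$ in continuous time through a control $\alpha$, receives noisy measurements at times $0<t_1<\dots<t_n<T$, and chooses their quality through a second control $\beta$. The state of the problem is the \emph{belief} $\mu_t$, the conditional law of $X_t$. It solves a Fokker--Planck equation between measurements and jumps by Bayes' rule at each of them.

This model was formulated by Bayer, Djehiche, Rezvanova and Tempone. Their main theorem \cite[Theorem 3.9]{BDRT24} says that the value function solves
\begin{equation}\label{eq:classical}
 \frac{\partial V}{\partial t}(t,\mu)+\cH\Bigl(t,\mu,\dV(t,\mu)\Bigr)=0
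\end{equation}
between measurements, with a matching condition at each $t_i$, and that minimizers of the Hamiltonian $\cH$ give an optimal feedback. It assumes that $V$ is differentiable in time and belongs to a class $\cS^{1,1}$ of functions with a continuous flat derivative.

This is an assumption on the unknown, and smooth data do not imply it. A value function can have kinks wherever two strategies compete, and a singularity is reported in the obstacle experiment of \cite{BDRT24}. Our aim is to obtain both the equation and the feedback rule from assumptions on the data alone.

\subsection*{Literature review}

The closest later work on this model is by Bayer, Ben Naamia, von Schwerin and Tempone. In \cite{BBST25} they restate the HJB theorem with the same smoothness hypothesis and derive a maximum principle for costs that are linear in the belief. Their adjoint state is an affine majorant of the value function, and they identify it with the gradient under convexity and differentiability conditions. For finite models such majorants go back to Smallwood and Sondik \cite{SS73}. Numerical methods and dual bounds are developed in \cite{BBST26}.

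For observations in continuous time, nonsmooth value functions are usually treated as viscosity solutions; see \cite{Hij90,BCFP19} and the recent comparison principle \cite{BEHZ26}. A viscosity characterization does not by itself supply a derivative to insert in the feedback rule. The feedback result of \cite{Hij90}, for instance, assumes a directional differentiability.

Our method comes from nonsmooth analysis and deterministic control. The differentiation of a minimum follows Danskin and Clarke \cite{Cla75}. The use of adjoint states as space-time supergradients, and the resulting description of optimal paths, follow Cannarsa and Frankowska \cite{CF91}; see also \cite{CS04}. Bonnet and Frankowska \cite{BF22} extended that theory to continuity equations on Wasserstein space. For mean field control with nondegenerate noise, Cardaliaguet and Souganidis \cite{CS22} proved smoothness on an open dense set that optimal paths do not leave, using a backward uniqueness argument. In the same field, Cecchin and Delarue \cite{CD22} characterized the value function as a semiconcave almost everywhere solution. None of these problems has Bayesian updates.

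\subsection*{Our contribution}

We work under Assumption~\ref{ass:data}. The control sets are compact, the coefficients are $C^3$ in space with bounded derivatives, the likelihood is positive with three integrable derivatives, and the costs have continuous flat derivatives that are regular in space with uniform polynomial growth. Under this assumption we prove the following.
\begin{enumerate}
\item The value function has a Borel flat derivative for which \eqref{eq:classical}, with the left time derivative, holds at \emph{every} belief and every time between measurements. A control is optimal \emph{if and only if} it follows the associated feedback rule (Theorem~\ref{thm:HJB}).
\item At each time, \eqref{eq:classical} holds classically on a dense $G_\delta$ set of beliefs (Theorem~\ref{thm:generic}). In a class $\cS^+$ of superdifferentiable functions, $V$ is the only one that satisfies the matching and terminal conditions and solves \eqref{eq:classical} on a dense set (Theorem~\ref{thm:verification}).
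\item If the dynamics has backward uniqueness, an optimal path that starts in this $G_\delta$ set almost surely stays in it, through all measurements. Without that property, the optimal path from any given belief almost surely lies in the corresponding set after a generic perturbation of the control costs (Theorem~\ref{thm:paths}).
\end{enumerate}

The main step is to carry a compact set of supergradients backward through the Bayesian update and through a possibly degenerate Fokker--Planck flow. We use only first derivatives in the measure variable and no semiconcavity estimate. We do not treat unbounded control sets, joint constraints on $(\alpha,\beta)$, noise-free measurements or discontinuous costs.

\subsection*{Outline of this work}

Section~\ref{sec:example} shows on an example how the smoothness hypothesis fails. Section~\ref{sec:theory} sets up the problem and proves the dynamic programming principle, the HJB equation and the verification theorem. Section~\ref{sec:regular} studies the points at which the equation is classical. Section~\ref{sec:OU} applies the results to an Ornstein--Uhlenbeck model. Two facts on linear equations are proved in the appendices.

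\section{A motivating example}\label{sec:example}

Let $X$ be a real Brownian motion, observed through $Y_i=X_{t_i}+Z_i$ with independent standard normal $Z_i$. The control takes values in $[0,1]$ and enters only the running cost. All other costs vanish.

Let $\Theta:[0,1]\to[-1,1]$ be the Cantor function, rescaled to decrease from $1$ to $-1$. It takes a constant value $\theta_j$ on the $j$-th gap of the Cantor set, and the $\theta_j$ are dense in $[-1,1]$. Choose a nonzero smooth function $\eta_j\ge0$ supported in the $j$-th gap, with $\|\eta_j\|_{C^j}\le2^{-j}$. Put
\[
 F(a,\zeta)\coloneqq\sum_j(\zeta-\theta_j)\int_0^a\eta_j,\qquad
 \ell(t,\mu,a)\coloneqq\int_\R F\bigl(a,e^{(t-T)/2}\cos x\bigr)\,\mu(\dd x).
\]
The function $F$ is $C^\infty$ and affine in $\zeta$. Thus $\ell(t,\mu,a)=F(a,\zeta(t,\mu))$, where $\zeta(t,\mu)=e^{(t-T)/2}\ip{\mu}{\cos}$. Choosing $a$ with $\Theta(a)=\zeta$ minimizes every term of $F$ at once, so
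\[
 \psi(\zeta)\coloneqq\min_aF(a,\zeta)=-\sum_j(\theta_j-\zeta)^+\int_0^1\eta_j,\qquad|\zeta|\le1.
\]
This concave function has a kink at every $\theta_j$.

Between measurements $\zeta(t,\mu_t)$ is constant. Hence, for $t_i\le t<t_{i+1}$, with $t_0=0$ and $t_{n+1}=T$,
\[
 V(t,\mu)=(t_{i+1}-t)\,\psi(\zeta(t,\mu))+V\bigl(t_{i+1}^-,\mu*\mathcal N(0,t_{i+1}-t)\bigr).
\]
The last term is concave in $\mu$, because the cost of each fixed control is linear in the prior. It therefore cannot cancel a kink of the first term. For any $\mu$ and small $\eps>0$, the function $\zeta(t,\cdot)$ is affine and nonconstant on the segment
\[
 (1-2\eps)\mu+\eps(1+r)\delta_0+\eps(1-r)\delta_\pi,\qquad|r|<1.
\]
So $V(t,\cdot)$ has kinks on each such segment. For every $t<T$, there is no nonempty open set of beliefs on which $V(t,\cdot)$ has a continuous flat derivative.

On $(t_n,T)$ the last term vanishes, and $\partial V/\partial t$ fails to exist whenever $\zeta(t,\mu)=\theta_j\ne0$. An equation valid at all points must therefore use a one-sided time derivative, and the $G_\delta$ set of Theorem~\ref{thm:generic} cannot in general be replaced by an open dense set.

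\section{General theory}\label{sec:theory}

Let $A\subset\R^{k_1}$ and $B\subset\R^{k_2}$ be nonempty compact control sets. The hidden diffusion has generator
\[
 \cG(a)f=b(\cdot,a)\cdot Df+\tfrac12\operatorname{tr}\bigl(\sigma\sigma^\top(\cdot,a)D^2f\bigr),\qquad a\in A.
\]
Write $w_r(x)=(1+|x|^2)^{r/2}$ and fix a growth exponent $\kappa\ge0$ for the costs. Put $m=\kappa$ if $b$ and $\sigma$ are bounded, and $m=\kappa+2$ otherwise. Let $\cP$ be the Polish space of probability measures on $\R^d$ with $\ip{\mu}{w_m}<\infty$. Convergence in $\cP$ is weak convergence together with convergence of $\ip{\mu}{w_m}$. For $m=0$ this is $\cP(\R^d)$ with the weak topology, as in \cite{BDRT24}.

We use the balls
\[
 \BB_R\coloneqq\bigl\{f\in C^2(\R^d)\cap W^{3,\infty}_{\rm loc}(\R^d):\ |D^\gamma f|\le Rw_\kappa\text{ a.e., }|\gamma|\le3\bigr\}
\]
with the topology of locally uniform convergence. By the Arzel\`a--Ascoli theorem, $\BB_R$ is convex, compact and metrizable, and convergence in $\BB_R$ implies locally uniform convergence of the first two derivatives.

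\subsection{Formulation of the problem}

As in \cite[Definition 3.3]{BDRT24}, a \emph{flat derivative} of $F:\cP\to\R$ is a map $\delta F=\frac{\delta F}{\delta\mu}$, from $\cP$ to functions on $\R^d$, such that
\begin{equation}\label{eq:flat}
 F(\nu)-F(\mu)=\int_0^1\ip{\nu-\mu}{\delta F(\mu+\lambda(\nu-\mu))}\,\dd\lambda,\qquad\mu,\nu\in\cP.
\end{equation}
Continuity in $\mu$ is not part of this definition. We fix the additive constant by $\ip{\mu}{\delta F(\mu)}=F(\mu)$.

\begin{assumption}[Data]\label{ass:data}\leavevmode
\begin{enumerate}[label=(\roman*)]
\item The coefficients $b,\sigma$ are continuous on $\R^d\times A$ and $C^3$ in $x$. Their $x$-derivatives of orders $1,2,3$ are bounded on $\R^d\times A$.
\item Given the state $x$ and $\beta\in B$, a measurement has a probability density $y\mapsto L^y_\beta(x)>0$ with respect to a $\sigma$-finite Borel measure $\Lambda$ on a Polish space. For each $y$, the map $(\beta,x)\mapsto L^y_\beta(x)$ is bounded, continuous and $C^3$ in $x$. Moreover,
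\[
 \sup_{\beta,x}\int|D_x^\gamma L^y_\beta(x)|\,\Lambda(\dd y)<\infty,\qquad|\gamma|\le3.
\]
\item The running cost $\ell(t,\mu,a)$, the measurement costs $h_i(\mu,\beta)$ and the terminal cost $g(\mu)$ have flat derivatives in $\mu$. Normalized as above, these are jointly continuous maps of all their arguments into one ball $\BB_{R_0}$.
\end{enumerate}
\end{assumption}

This assumption is in force from now on. It implies that the costs are continuous and that $|\cG(a)f|\le CRw_m$ for $f\in\BB_R$. Consequently,
\begin{equation}\label{eq:pairing}
 \ip{\mu}{f}\quad\text{and}\quad\ip{\mu}{\cG(a)f}\quad\text{are continuous in }(\mu,a,f)\in\cP\times A\times\BB_R.
\end{equation}

\begin{example}[Gaussian measurements and standard costs]\label{ex:data}
Condition (ii) holds for $Y_i=c(X_{t_i})+\beta_iZ_i$ if $Z_i$ is standard normal, $B\subset(0,\infty)$, and $c$ is $C^3$ with bounded derivatives of orders $1,2,3$. Condition (iii) holds for $\ell=\ip{\mu}{f(t,\cdot,a)}$ if $f$ is continuous and $f(t,\cdot,a)\in\BB_{R_0}$. One may add a term $G(\ip{\mu}{f_1},\dots,\ip{\mu}{f_k})$ with $G\in C^1$ and $f_j\in C^3_b$. The same applies to $h_i$ and $g$.
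\end{example}

Set $t_0=0$ and $t_{n+1}=T$. We distinguish the instant $t_i^-$ before a measurement from the instant $t_i$ after it. The time axis $\TT$ is thus the disjoint union of the compact intervals $I_i=[t_i,t_{i+1}^-]$, $0\le i\le n$, with $t_{n+1}^-=T$. On each $I_i$ the belief solves
\begin{equation}\label{eq:FP}
 \ip{\mu_t}{f}=\ip{\mu_s}{f}+\int_s^t\ip{\mu_r}{\cG(\alpha_r)f}\,\dd r,\qquad f\in\BB_1.
\end{equation}
Given the past, the observation $Y_i$ has density $y\mapsto\ip{\mu_{t_i^-}}{L^y_{\beta_i}}$, and
\[
 \mu_{t_i}=\cK^{Y_i}_{\beta_i}\mu_{t_i^-},\qquad\cK^y_\beta\mu\coloneqq\frac{L^y_\beta\,\mu}{\ip{\mu}{L^y_\beta}}.
\]

A \emph{control} $u=(\alpha,\beta)$ consists of an $A$-valued Borel function $\alpha_t$ of $t$ and of the observations received so far, and of $B$-valued Borel functions $\beta_i$ of the observations received before $t_i$. For an initial condition $(s,\mu)\in\TT\times\cP$, set
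\[
 J(s,\mu;u)\coloneqq\E\Bigl[\int_s^T\ell(t,\mu_t,\alpha_t)\,\dd t+\sum_{i:\,t_i^-\ge s}h_i(\mu_{t_i^-},\beta_i)+g(\mu_T)\Bigr]
\]
and $V(s,\mu)\coloneqq\inf_uJ(s,\mu;u)$.

In a \emph{relaxed} control, $\alpha_t$ is a probability measure on $A$, and functions of $a$ are integrated against it. Let $\cA$ be the set of deterministic relaxed controls, with the weak topology of the measures $\alpha_t(\dd a)\,\dd t$ on $[0,T]\times A$. It is compact and metrizable, and $A$-valued step functions are dense in it \cite[Chapter IV]{War72}. The next lemma is proved in Appendix~\ref{app:linear}.

\begin{lemma}[Propagators]\label{lem:linear}
There are Markov kernels $P^\alpha_{s,t}$, for $\alpha\in\cA$ and $s\le t$, and a constant $C$ with the following properties.
\begin{enumerate}[label=(\alph*)]
\item The curve $t\mapsto\mu P^\alpha_{s,t}$ is the unique continuous $\cP$-valued solution of \eqref{eq:FP} with $\mu_s=\mu$. In particular, $P^\alpha_{s,t}P^\alpha_{t,r}=P^\alpha_{s,r}$.
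\item If $f\in\BB_R$, then $v_s=P^\alpha_{s,t}f$ lies in $\BB_{CR}$ and $v_s=f+\int_s^t\cG(\alpha_r)v_r\,\dd r$.
\item Both $\mu P^\alpha_{s,t}$ and $P^\alpha_{s,t}f$, $f\in\BB_R$, are jointly continuous in all their arguments.
\end{enumerate}
\end{lemma}

We record a consequence. Suppose that $\mu^k\to\mu$, $\eps_k\downarrow0$, and the averages of $\alpha$ over $[s_k,s_k+\eps_k]$ converge weakly to a probability measure $\bar\alpha$ on $A$. Then \eqref{eq:pairing}, \eqref{eq:FP} and compactness give
\begin{equation}\label{eq:short}
 \eps_k^{-1}\ip{\mu^kP^\alpha_{s_k,s_k+\eps_k}-\mu^k}{f}\longrightarrow\ip{\mu}{\cG(\bar\alpha)f}\quad\text{uniformly in }f\in\BB_1.
\end{equation}

We now introduce the class that replaces $\cS^{1,1}$. Let $I$ be a compact interval. For points $z=(t,\mu)$ and $z'=(t',\nu)$ of $I\times\cP$, and $\pi=(q,p)\in\R\times\BB_R$, write
\[
 \ip{z'-z}{\pi}=q(t'-t)+\ip{\nu-\mu}{p}.
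\]

\begin{definition}[Class $\cS^+$]\label{def:S}
A pair $\pi$ is a \emph{supergradient} of $\Phi:I\times\cP\to\R$ at $z$ if
\[
 \limsup_{\eps\downarrow0}\frac{\Phi(z+\eps(z'-z))-\Phi(z)}{\eps}\le\ip{z'-z}{\pi}\qquad\text{for all }z'\in I\times\cP.
\]
A \emph{supergradient field} assigns to each $z$ a nonempty set $\Sigma(z)\subset\R\times\BB_R$ of supergradients at $z$, with $R$ fixed, in such a way that
\begin{equation}\label{eq:usc}
 z_k\to z,\ \pi_k\in\Sigma(z_k)\quad\Longrightarrow\quad(\pi_k)\text{ has a cluster point in }\Sigma(z).
\end{equation}
We write $\Phi\in\cS^+$ if $\Phi$ is continuous and has a supergradient field. For functions of $\mu$ alone we omit $t$ and $q$.
\end{definition}

By \eqref{eq:usc}, each $\Sigma(z)$ is compact, and $q$ stays bounded when $z$ ranges over a compact set. Property \eqref{eq:usc} also makes $\Sigma$ measurable. All Borel selections below come from the measurable maximum theorem \cite[Theorem 18.19]{AB06}: the minimizers of a Carath\'eodory function over a measurable map with nonempty compact values in a separable metric space admit a measurable selection.

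We call $\Phi$ \emph{differentiable} at $(t,\mu)$ if $\partial_t\Phi(t,\mu)$ exists (one-sided at the ends of $I$) and there is a continuous function $p=O(w_m)$ with
\[
 \lim_{\eps\downarrow0}\frac{\Phi(t,\mu+\eps(\nu-\mu))-\Phi(t,\mu)}{\eps}=\ip{\nu-\mu}{p}\qquad\text{for all }\nu\in\cP.
\]

\begin{lemma}[Chain rule]\label{lem:chain}
Let $\Phi\in\cS^+$ have the supergradient field $\Sigma$.
\begin{enumerate}[label=(\alph*)]
\item On a segment $z_\lambda=z+\lambda(z'-z)$, the function $\lambda\mapsto\Phi(z_\lambda)$ is Lipschitz. For a.e.\ $\lambda$, its derivative equals $\ip{z'-z}{\pi}$ for every $\pi\in\Sigma(z_\lambda)$.
\item Suppose that $z_k\to z$, $\eps_k\downarrow0$, and the functionals $\xi_k=(z_k-z)/\eps_k$ converge to $\xi$ uniformly on $[-1,1]\times\BB_1$. Then
\[
 \frac{\Phi(z_k)-\Phi(z)}{\eps_k}\longrightarrow\min_{\pi\in\Sigma(z)}\ip{\xi}{\pi}.
\]
\item If $\mu_t=\mu P^\alpha_{s,t}$, then $t\mapsto\Phi(t,\mu_t)$ is Lipschitz. For a.e.\ $t$, its derivative equals $q+\ip{\mu_t}{\cG(\alpha_t)p}$ for every $(q,p)\in\Sigma(t,\mu_t)$.
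\item If $\Phi$ is differentiable at $z=(t,\mu)$ with derivative $p$, and $t$ is interior to $I$, then $(\partial_t\Phi(z),p+c)\in\Sigma(z)$ for some constant $c$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $\phi(\lambda)=\Phi(z_\lambda)$ and $\pi\in\Sigma(z_\lambda)$. Apply the supergradient inequality towards $z'$ and towards $z$. The upper right Dini derivative of $\phi$ is then at most $\ip{z'-z}{\pi}$, and the lower left one is at least this number. These numbers are bounded on the segment. Since $\phi$ is continuous, the first inequality bounds its difference quotients from above and the second bounds them from below. At a point of differentiability the two inequalities give the claimed equality.

(b) The limit $\xi$ is linear, and continuous on every $[-R,R]\times\BB_R$. By (a), there are a point $\hat z_k$ between $z$ and $z_k$ and $\pi_k\in\Sigma(\hat z_k)$ with $\Phi(z_k)-\Phi(z)\ge\eps_k\ip{\xi_k}{\pi_k}$. Since $\hat z_k\to z$, property \eqref{eq:usc} shows that the lower limit is at least the minimum.

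For the upper limit, fix $j$ and put $\tilde z_k=z+\eps_k\xi_j$. For $k\ge j$ this point lies between $z$ and $z_j$. By (a),
\[
 \Phi(z_k)-\Phi(\tilde z_k)\le C\eps_k\|\xi_k-\xi_j\|,
\]
where $\|\cdot\|$ is the supremum norm on $[-1,1]\times\BB_1$. The constant is independent of $j$ and $k$, because all convex combinations of $z,z_j,z_k$ lie in one compact set. For $\pi\in\Sigma(z)$, the supergradient inequality towards $z_j$ gives
\[
 \limsup_k\frac{\Phi(z_k)-\Phi(z)}{\eps_k}\le\ip{\xi_j}{\pi}+C\|\xi-\xi_j\|.
\]
Now let $j\to\infty$.

(c) The Lipschitz property follows from (a) and \eqref{eq:FP}. The map $t\mapsto\ip{\mu_t}{\cG(\alpha_t)\,\cdot\,}$ is bounded and measurable with values in the separable Banach space $C(\BB_1)$. Almost every $t$ is therefore a Lebesgue point of this map and a point of differentiability of $\Phi(t,\mu_t)$. At such a point, (b) applies from the right and from the left. It shows that the derivative is both the minimum and the maximum of $q+\ip{\mu_t}{\cG(\alpha_t)p}$ over $\Sigma(t,\mu_t)$.

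(d) Let $\nu$ be the standard Gaussian law. By (b), some $(q,p')\in\Sigma(z)$ satisfies $\ip{\nu-\mu}{p'}=\ip{\nu-\mu}{p}$. The supergradient inequality towards $(t,\delta_x)$ shows that the continuous function $p'-p-\ip{\mu}{p'-p}$ is nonnegative. Its $\nu$-integral is zero, so it vanishes. The inequalities in the two time directions give $q=\partial_t\Phi(z)$.
\end{proof}

\subsection{Dynamic programming principle}

For $t\in I_i$ and $\tau=t_{i+1}^-$, and for $1\le i\le n$ in the second line, define
\begin{align*}
 J_i(t,\mu;\alpha)&\coloneqq\int_t^\tau\ell(r,\mu P^\alpha_{t,r},\alpha_r)\,\dd r+V(\tau,\mu P^\alpha_{t,\tau}),\\
 Q_i(\mu,\beta)&\coloneqq h_i(\mu,\beta)+\int V(t_i,\cK^y_\beta\mu)\,\ip{\mu}{L^y_\beta}\,\Lambda(\dd y).
\end{align*}
We need the following form of \cite[Theorem 3.8]{BDRT24}, which includes continuity and attainment.

\begin{theorem}[Dynamic programming principle]\label{thm:DPP}
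Under Assumption~\ref{ass:data}, the functions $V$, $J_i$ and $Q_i$ are continuous, and
\begin{equation}\label{eq:DPP}
 V(t,\mu)=\min_{\alpha\in\cA}J_i(t,\mu;\alpha)\quad(t\in I_i),\qquad V(t_i^-,\mu)=\min_{\beta\in B}Q_i(\mu,\beta).
\end{equation}
Relaxed controls have the same value $V$, and an optimal relaxed control exists. Put $s_i=\max(s,t_i)$. A relaxed control starting at time $s$ is optimal if and only if, almost surely and at every remaining stage, $\alpha$ minimizes $J_i(s_i,\mu_{s_i};\cdot)$ and $\beta_i$ minimizes $Q_i(\mu_{t_i^-},\cdot)$.
\end{theorem}

\begin{proof}
Define $W$ backward from $W(T,\cdot)=g$ by \eqref{eq:DPP}, with $W$ in place of $V$ in $J_i$ and $Q_i$. We claim that $W$ is continuous and $|W|\le C\ip{\mu}{w_\kappa}$. These properties pass to $J_i$ by Lemma~\ref{lem:linear}.

For $Q_i$, let $(\mu^k,\beta^k)\to(\mu,\beta)$. For each $y$, Assumption~\ref{ass:data}(ii) gives $\ip{\mu^k}{L^y_{\beta^k}}\to\ip{\mu}{L^y_\beta}>0$ and $\cK^y_{\beta^k}\mu^k\to\cK^y_\beta\mu$ in $\cP$. The integrands are dominated by $C\ip{\mu^k}{L^y_{\beta^k}w_\kappa}$. These bounds converge pointwise, and their integrals $C\ip{\mu^k}{w_\kappa}$ converge to the integral of the limit. Hence $Q_i$ is continuous and obeys the same type of bound. Minimization over compact sets preserves both properties.

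For any relaxed control, conditioning and telescoping give
\begin{align*}
 J(s,\mu;u)-W(s,\mu)={}&\E\sum_i\bigl[J_i(s_i,\mu_{s_i};\alpha)-W(s_i,\mu_{s_i})\bigr]\\
 &+\E\sum_i\bigl[Q_i(\mu_{t_i^-},\beta_i)-W(t_i^-,\mu_{t_i^-})\bigr],
\end{align*}
with sums over the remaining stages. All terms are integrable, since a Bayesian update preserves $\E\ip{\mu_t}{w_\kappa}$, and all are nonnegative. Borel selections of minimizers make them vanish.

To use ordinary controls only, fix a dense sequence of step functions in $\cA$. At each stage take the first one that minimizes $J_i$ to within $\eps$. This choice is Borel and loses at most $(n+1)\eps$ in total. Thus $W=V$, and the remaining claims follow from the identity.
\end{proof}

Concatenating controls gives, for $s\le t$ in $I_i$ and $\mu_r=\mu P^\alpha_{s,r}$,
\begin{equation}\label{eq:concat}
 V(s,\mu)\le\int_s^t\ell(r,\mu_r,\alpha_r)\,\dd r+V(t,\mu_t).
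\end{equation}
Equality holds if $\alpha$ minimizes $J_i(s,\mu;\cdot)$. In that case $\alpha$ on $[s,t]$, followed by any minimizer of $J_i(t,\mu_t;\cdot)$, is again a minimizer.

\subsection{The HJB equation}

The Hamiltonian is
\[
 \cH(t,\mu,p)\coloneqq\min_{a\in A}\bigl\{\ip{\mu}{\cG(a)p}+\ell(t,\mu,a)\bigr\}.
\]
It is continuous for $p\in\BB_R$ and unchanged when a constant is added to $p$. We write $\partial_t^-$ and $\partial_t^+$ for the left and right time derivatives. The derivative along the Fokker--Planck flow of a constant control $a$ is
\[
 D_aV(t,\mu)\coloneqq\lim_{\eps\downarrow0}\frac{V(t,\mu P^a_{0,\eps})-V(t,\mu)}{\eps}.
\]

\begin{theorem}[HJB equation]\label{thm:HJB}
Let Assumption~\ref{ass:data} hold, with $A$ and $B$ compact. Then $V\in\cS^+$ on each $I_i\times\cP$, and there are $R>0$ and a Borel map $\dV:\TT\times\cP\to\BB_R$ with the following properties.
\begin{enumerate}[label=(\alph*)]
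\item For every $t$, it is a flat derivative of $V(t,\cdot)$, and a supergradient of $V(t,\cdot)$ at every $\mu$. All derivatives $D_aV$ exist, and
\begin{equation}\label{eq:intrinsic}
 \cH\Bigl(t,\mu,\dV(t,\mu)\Bigr)=\min_{a\in A}\bigl\{D_aV(t,\mu)+\ell(t,\mu,a)\bigr\}.
\end{equation}
\item For every $\mu\in\cP$, the left time derivative exists on $I_i\setminus\{t_i\}$, and
\begin{subequations}\label{eq:HJB}
\begin{align}
 &\partial_t^-V(t,\mu)+\cH\Bigl(t,\mu,\dV(t,\mu)\Bigr)=0,\quad t\in I_i\setminus\{t_i\},\ 0\le i\le n,\label{eq:HJB-a}\\
 &V(t_i^-,\mu)=\min_{\beta\in B}\bigl\{h_i(\mu,\beta)+\E\bigl[V(t_i,\cK^{Y}_\beta\mu)\bigr]\bigr\},\quad1\le i\le n,\label{eq:HJB-b}\\
 &V(T,\mu)=g(\mu),\label{eq:HJB-c}
\end{align}
\end{subequations}
where $Y$ has density $\ip{\mu}{L^y_\beta}$.
\item From any initial condition, a control is optimal if and only if, almost surely, $\beta_i$ attains the minimum in \eqref{eq:HJB-b} at $\mu_{t_i^-}$ for each remaining $i$, and
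\begin{equation}\label{eq:feedback}
 \alpha_t\in\argmin_{a\in A}\Bigl\{\Bigl\langle\mu_t,\cG(a)\dV(t,\mu_t)\Bigr\rangle+\ell(t,\mu_t,a)\Bigr\}\quad\text{for a.e.\ }t.
\end{equation}
For a relaxed control, \eqref{eq:feedback} means that $\alpha_t$ is concentrated on this set. An optimal relaxed control always exists. An ordinary one exists if $A$ is convex, $b$ and $\sigma\sigma^\top$ are affine in $a$, and $\ell$ is convex in $a$.
\end{enumerate}
\end{theorem}

By \eqref{eq:intrinsic}, equation \eqref{eq:HJB-a} is an identity between one-sided derivatives of $V$ itself.

The derivative will be selected from a set $\Gamma(t,\mu)$ of adjoint states, which we define backward from $\Gamma(T,\mu)=\{\delta g(\mu)\}$. For $t\in I_i$ and $\tau=t_{i+1}^-$, let $\Gamma(t,\mu)$ consist of the functions
\begin{equation}\label{eq:adjoint}
 p=P^\alpha_{t,\tau}\bar p+\int_t^\tau P^\alpha_{t,r}\,\delta\ell(r,\mu_r,\alpha_r)\,\dd r,\qquad\mu_r=\mu P^\alpha_{t,r},
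\end{equation}
where $\alpha$ minimizes $J_i(t,\mu;\cdot)$ and $\bar p\in\Gamma(\tau,\mu_\tau)$. At a measurement, let $\Gamma_i(\mu,\beta)$ be the closed convex hull, for locally uniform convergence, of the functions
\begin{equation}\label{eq:adjoint-jump}
 \delta h_i(\mu,\beta)+\int L^y_\beta\,p^y\,\Lambda(\dd y),
\end{equation}
where $y\mapsto p^y\in\Gamma(t_i,\cK^y_\beta\mu)$ is a Borel selection. Let $\Gamma(t_i^-,\mu)$ be the union of the sets $\Gamma_i(\mu,\beta)$ over the minimizers $\beta$ of $Q_i(\mu,\cdot)$.

\begin{lemma}[Adjoint states are supergradients]\label{lem:key}
For every $t\in\TT$, the map $\Gamma(t,\cdot)$ is a supergradient field of $V(t,\cdot)$, and
\begin{equation}\label{eq:normal}
 \ip{\mu}{p}=V(t,\mu)\qquad\text{for }p\in\Gamma(t,\mu).
\end{equation}
On each $I_i\times\cP$, the sets
\[
 \widehat\Gamma(t,\mu)\coloneqq\bigl\{(-\cH(t,\mu,p),p):p\in\Gamma(t,\mu)\bigr\}
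\]
form a supergradient field of $V$.
\end{lemma}

\begin{proof}
The first assertion holds at $T$ by Assumption~\ref{ass:data}(iii). Steps 1 and 2 carry it backward. Steps 3 and 4 add the time variable.

\emph{Step 1: from $t_i$ to $t_i^-$.} Suppose that the first assertion holds at $t_i$, with values in $\BB_R$. The functions \eqref{eq:adjoint-jump} are continuous, because $x\mapsto L^{\cdot}_\beta(x)$ is continuous in $L^1(\Lambda)$ by Scheff\'e's lemma. Leibniz' rule, Fubini's theorem and Assumption~\ref{ass:data}(ii) bound their weak derivatives of order at most three by $R'w_\kappa$, with $R'=R_0+CR$. So $\Gamma_i(\mu,\beta)$ is a nonempty subset of $\BB_{R'}$. Integrating \eqref{eq:adjoint-jump} against $\mu$ gives $Q_i(\mu,\beta)$, which proves \eqref{eq:normal} at $t_i^-$.

Let $\eta$ be a signed measure with $\ip{|\eta|}{w_\kappa}<\infty$. By measurable selection, the minimum of $\ip{\eta}{\cdot}$ over $\Gamma_i(\mu,\beta)$ is
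\[
 S(\mu,\beta;\eta)\coloneqq\ip{\eta}{\delta h_i(\mu,\beta)}+\int\min_{p\in\Gamma(t_i,\cK^y_\beta\mu)}\ip{\eta}{L^y_\beta p}\,\Lambda(\dd y).
\]
For each $y$, the integrand is lower semicontinuous in $(\mu,\beta)$ by \eqref{eq:usc}. It becomes nonnegative after adding $R\ip{|\eta|}{L^y_\beta w_\kappa}$, which is continuous in $\beta$ and has an integral independent of $\beta$. By Fatou's lemma, $S(\cdot,\cdot;\eta)$ is lower semicontinuous.

Now let $\mu^k\to\mu$ and $p_k\in\Gamma_i(\mu^k,\beta^k)$, with $\beta^k$ optimal. Along a subsequence, $\beta^k\to\beta$ and $p_k\to p$. The limit $\beta$ minimizes $Q_i(\mu,\cdot)$, and $\ip{\eta}{p}\ge S(\mu,\beta;\eta)$ for every $\eta$. The dual of $C(\R^d)$ consists of the compactly supported signed measures, so the Hahn--Banach theorem gives $p\in\Gamma_i(\mu,\beta)$. This proves \eqref{eq:usc}.

For the supergradient inequality, extend $V(t_i,\cdot)$ homogeneously by $\widetilde V(c\varrho)=cV(t_i,\varrho)$, for $c>0$ and $\varrho\in\cP$. Take $\vartheta=c\varrho$ and $\vartheta'=c'\varrho'$, and put $c_\eps=c+\eps(c'-c)$. Then
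\begin{multline*}
 \widetilde V(\vartheta+\eps(\vartheta'-\vartheta))-\widetilde V(\vartheta)\\
 =\eps(c'-c)V(t_i,\varrho)+c_\eps\Bigl[V\Bigl(t_i,\varrho+\frac{\eps c'}{c_\eps}(\varrho'-\varrho)\Bigr)-V(t_i,\varrho)\Bigr].
\end{multline*}
For $p\in\Gamma(t_i,\varrho)$, the upper right derivative at $\eps=0$ is therefore at most
\[
 (c'-c)\ip{\varrho}{p}+c'\ip{\varrho'-\varrho}{p}=\ip{\vartheta'-\vartheta}{p},
\]
where we used \eqref{eq:normal}. Applying this at every point of the segment shows that all difference quotients are at most $R\ip{\vartheta+\vartheta'}{w_\kappa}$.

Choose $\vartheta=L^y_\beta\mu$ and $\vartheta'=L^y_\beta\nu$. The last bound is then $\Lambda$-integrable. Since $Q_i(\mu,\beta)=h_i(\mu,\beta)+\int\widetilde V(L^y_\beta\mu)\,\Lambda(\dd y)$, Fatou's lemma yields
\[
 \limsup_{\eps\downarrow0}\frac{Q_i(\mu+\eps(\nu-\mu),\beta)-Q_i(\mu,\beta)}{\eps}\le S(\mu,\beta;\nu-\mu)\le\ip{\nu-\mu}{p}
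\]
for all $p\in\Gamma_i(\mu,\beta)$. If $\beta$ is optimal, $Q_i(\cdot,\beta)$ dominates $V(t_i^-,\cdot)$ and agrees with it at $\mu$. So $p$ is a supergradient of $V(t_i^-,\cdot)$.

\emph{Step 2: from $\tau=t_{i+1}^-$ to $t\in I_i$.} By Lemma~\ref{lem:linear}, the functions \eqref{eq:adjoint} lie in one ball. They satisfy $\ip{\mu}{p}=J_i(t,\mu;\alpha)=V(t,\mu)$.

Let $(t^k,\mu^k)\to(t,\mu)$, and let $p_k$ be generated by $(\alpha^k,\bar p_k)$. Along a subsequence, $\alpha^k$ converges to a minimizer $\alpha$, and $\bar p_k\to\bar p\in\Gamma(\tau,\mu_\tau)$. By Lemma~\ref{lem:linear}(c), $p_k$ converges to the function generated by $(\alpha,\bar p)$. Thus $\Gamma$ and $\widehat\Gamma$ satisfy \eqref{eq:usc} jointly in $(t,\mu)$.

For the rest of the proof, fix $p\in\Gamma(t,\mu)$ with $\alpha$, $\bar p$ and $\mu_r$ as in \eqref{eq:adjoint}. Fix also $\nu\in\cP$, and put $\mu^\eps=\mu+\eps(\nu-\mu)$. We have
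\[
 V(t,\mu^\eps)-V(t,\mu)\le J_i(t,\mu^\eps;\alpha)-J_i(t,\mu;\alpha).
\]
The flow is linear in its initial condition, and $\bar p$ is a supergradient of $V(\tau,\cdot)$ at $\mu_\tau$. After division by $\eps$, the right side therefore has upper limit at most $\ip{\nu-\mu}{p}$. This proves the first assertion on $I_i$.

\emph{Step 3: directions $(t-\theta,\nu)$ with $\theta>0$.} Let $a$ attain $\cH(t,\mu,p)$, and put $\nu^\eps=\mu^\eps P^a_{t-\eps\theta,t}$. By \eqref{eq:concat},
\[
 V(t-\eps\theta,\mu^\eps)\le\eps\theta\,\ell(t,\mu,a)+V(t,\nu^\eps)+o(\eps).
\]
By \eqref{eq:short}, $\eps^{-1}\ip{\nu^\eps-\mu}{f}$ converges to $\ip{\nu-\mu}{f}+\theta\ip{\mu}{\cG(a)f}$ uniformly on $\BB_1$. Lemma~\ref{lem:chain}(b), applied to $V(t,\cdot)$, gives the required bound
\[
 \limsup_{\eps\downarrow0}\frac{V(t-\eps\theta,\mu^\eps)-V(t,\mu)}{\eps}\le\theta\,\cH(t,\mu,p)+\ip{\nu-\mu}{p}.
\]

\emph{Step 4: directions $(t+\theta,\nu)$ with $\theta>0$.} Take $\eps_k\downarrow0$ realizing the upper limit of the difference quotients, and put $r_k=t+\eps_k\theta$. We may assume that the averages of $\alpha$ over $[t,r_k]$ converge to some $\bar\alpha$. Since $\alpha$ is optimal from $(t,\mu)$,
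\begin{multline}\label{eq:forward}
 V(r_k,\mu^{\eps_k})-V(t,\mu)\\
 \le J_i(r_k,\mu^{\eps_k};\alpha)-J_i(r_k,\mu_{r_k};\alpha)-\int_t^{r_k}\ell(r,\mu_r,\alpha_r)\,\dd r.
\end{multline}
By \eqref{eq:short}, $\xi_k=(\mu^{\eps_k}-\mu_{r_k})/\eps_k$ converges uniformly on balls to the functional
\[
 \ip{\xi}{f}=\ip{\nu-\mu}{f}-\theta\ip{\mu}{\cG(\bar\alpha)f}.
\]
For $r>t$ and large $k$, put $\nu^k_r=\mu^{\eps_k}P^\alpha_{r_k,r}$. By Lemma~\ref{lem:linear}, $\nu^k_r\to\mu_r$ and
\[
 \eps_k^{-1}\ip{\nu^k_r-\mu_r}{f}=\ip{\xi_k}{P^\alpha_{r_k,r}f}\longrightarrow\ip{\xi}{P^\alpha_{t,r}f}
\]
uniformly on $\BB_1$, with a bound independent of $r$ and $k$. Apply Lemma~\ref{lem:chain}(b) to $V(\tau,\cdot)$ and to each $\ell(r,\cdot,a)$, and use dominated convergence. We obtain
\begin{multline*}
 \limsup_k\frac{J_i(r_k,\mu^{\eps_k};\alpha)-J_i(r_k,\mu_{r_k};\alpha)}{\eps_k}\\
 \le\ip{\xi}{P^\alpha_{t,\tau}\bar p}+\int_t^\tau\ip{\xi}{P^\alpha_{t,r}\delta\ell(r,\mu_r,\alpha_r)}\,\dd r=\ip{\xi}{p}.
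\end{multline*}
Here $\xi$ commutes with the integrals because it is linear and continuous on compact convex balls. By \eqref{eq:forward}, the upper limit of the difference quotients of $V$ is at most
\[
 \ip{\nu-\mu}{p}-\theta\bigl[\ip{\mu}{\cG(\bar\alpha)p}+\ell(t,\mu,\bar\alpha)\bigr]\le\ip{\nu-\mu}{p}-\theta\,\cH(t,\mu,p).
\]
Steps 2--4 show that $(-\cH(t,\mu,p),p)$ is a supergradient of $V$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:HJB}]
Theorem~\ref{thm:DPP} and Lemma~\ref{lem:key} show that $V\in\cS^+$. By Lemma~\ref{lem:chain}(b) and \eqref{eq:short}, the one-sided derivatives exist and satisfy
\begin{equation}\label{eq:onesided}
\begin{gathered}
 \partial_t^-V(t,\mu)=-\min_{p\in\Gamma(t,\mu)}\cH(t,\mu,p),\qquad
 \partial_t^+V(t,\mu)=-\max_{p\in\Gamma(t,\mu)}\cH(t,\mu,p),\\
 D_aV(t,\mu)=\min_{p\in\Gamma(t,\mu)}\ip{\mu}{\cG(a)p}.
\end{gathered}
\end{equation}
The first formula excludes the left end of $I_i$, and the second excludes the right end.

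Let $\dV(t,\mu)$ be a Borel selection of the minimizers of $\cH(t,\mu,\cdot)$ on $\Gamma(t,\mu)$. It satisfies \eqref{eq:flat} by Lemma~\ref{lem:chain}(a). Exchanging the minima over $a$ and $p$ gives \eqref{eq:intrinsic}. Equation \eqref{eq:HJB-a} is the first formula in \eqref{eq:onesided}, and \eqref{eq:HJB-b}, \eqref{eq:HJB-c} come from Theorem~\ref{thm:DPP}.

For $s\in I_i$, $\alpha\in\cA$ and $\mu_t=\mu P^\alpha_{s,t}$, put $p_t=\dV(t,\mu_t)$. Lemma~\ref{lem:chain}(c) gives
\[
 J_i(s,\mu;\alpha)-V(s,\mu)=\int_s^{t_{i+1}}\bigl[\ip{\mu_t}{\cG(\alpha_t)p_t}+\ell(t,\mu_t,\alpha_t)-\cH(t,\mu_t,p_t)\bigr]\dd t.
\]
The integrand is nonnegative, so $\alpha$ minimizes $J_i$ exactly when \eqref{eq:feedback} holds. Together with Theorem~\ref{thm:DPP}, this proves the equivalence in (c) and relaxed existence. Under the convexity conditions, replace $\alpha_t$ by its barycenter. This leaves the generator unchanged and does not increase the cost.
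\end{proof}

We say that $W\in\cS^+$ solves \eqref{eq:classical} \emph{classically} at a point if it is differentiable there, with a derivative $p$ in some ball, and $\partial_tW+\cH(t,\mu,p)=0$. For verification, a dense set of such points is enough.

\begin{theorem}[Verification theorem]\label{thm:verification}
Let Assumption~\ref{ass:data} hold. Suppose that, for each $i$, the function $W$ belongs to $\cS^+$ on $I_i\times\cP$ and solves \eqref{eq:classical} classically on a dense subset of $I_i\times\cP$. If $W$ satisfies \eqref{eq:HJB-b} and \eqref{eq:HJB-c}, then $W=V$.
\end{theorem}

\begin{proof}
By backward induction, we may assume that $W=V$ at $\tau=t_{i+1}^-$ and prove equality on $I_i$. Let $\Sigma$ be a supergradient field of $W$, and put
\[
 \Sigma_0(t,\mu)=\{(q,p)\in\Sigma(t,\mu):q+\cH(t,\mu,p)=0\}.
\]
By Lemma~\ref{lem:chain}(d), this set is nonempty at a dense set of points. By \eqref{eq:usc}, it is nonempty everywhere. Lemma~\ref{lem:chain}(c) then gives $\frac{\dd}{\dd t}W(t,\mu_t)\ge-\ell(t,\mu_t,\alpha_t)$ almost everywhere along each controlled path. Integrating and using \eqref{eq:DPP}, we get $W\le V$.

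For the reverse inequality, fix $(s,\mu)$ and consider the continuous function
\[
 \phi(t)=\min_{\alpha\in\cA}\Bigl\{\int_s^t\ell(r,\mu P^\alpha_{s,r},\alpha_r)\,\dd r+W(t,\mu P^\alpha_{s,t})\Bigr\},\qquad s\le t\le\tau.
\]
For $t<\tau$, take a minimizer with endpoint $\nu$. Choose $(q,p)\in\Sigma_0(t,\nu)$ and an action $a$ attaining $\cH(t,\nu,p)$, and continue the minimizer with the constant control $a$. By Lemma~\ref{lem:chain}(b) and \eqref{eq:short}, the upper right derivative of $\phi$ at $t$ is at most
\[
 \ell(t,\nu,a)+q+\ip{\nu}{\cG(a)p}=0.
\]
So $\phi$ is nonincreasing, and $V(s,\mu)=\phi(\tau)\le\phi(s)=W(s,\mu)$.
\end{proof}

\begin{remark}[The smooth case]
By Lemmas~\ref{lem:chain}(d) and~\ref{lem:key}, $V$ solves \eqref{eq:classical} classically wherever it is differentiable and $t$ is interior. Under Assumption~\ref{ass:data}, this recovers the equation of \cite[Theorem 3.9]{BDRT24} one point at a time.
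\end{remark}

\section{Classical solutions on a generic set and along optimal paths}\label{sec:regular}

We call $(t,\mu)$ \emph{regular} if $\Gamma(t,\mu)$ has exactly one element. The next theorem shows, in particular, that $V$ satisfies the hypotheses of Theorem~\ref{thm:verification}.

\begin{theorem}[Generic differentiability]\label{thm:generic}
Let Assumption~\ref{ass:data} hold.
\begin{enumerate}[label=(\alph*)]
\item At a regular point, $V$ is differentiable and solves \eqref{eq:classical} classically, and the map $\dV$ is continuous.
\item For each $t\in\TT$, the beliefs $\mu$ for which $(t,\mu)$ is regular form a dense $G_\delta$ subset of $\cP$.
\item Let $\gamma_j=\mathcal N(x_j,I_d)$ with $(x_j)$ dense in $\R^d$, let $c_j>0$ satisfy $\sum_jc_j\ip{\gamma_j}{w_m}<\infty$, and let $U_j$ be independent and uniform on $[0,1]$. For any $(t,\mu)$, put
\[
 \mu^U=\frac{\mu+\sum_jc_jU_j\gamma_j}{1+\sum_jc_jU_j}.
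\]
Then $(t,\mu^U)$ is almost surely regular.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (a) follows from Lemma~\ref{lem:chain}(b), \eqref{eq:onesided} and \eqref{eq:usc}.

For (c), fix $j$ and condition on all variables except $U_j$. Then $\mu^U=(1-\lambda)\mu'+\lambda\gamma_j$, where $\mu'$ is fixed and $\lambda$ has a density. By Lemma~\ref{lem:chain}(a), almost surely the number
\[
 \ip{\gamma_j-\mu^U}{p}=(1-\lambda)\ip{\gamma_j-\mu'}{p}
\]
is the same for all $p\in\Gamma(t,\mu^U)$. By \eqref{eq:normal}, so is $\ip{\gamma_j}{p}$. Almost surely this holds for every $j$. The difference $f$ of two elements of $\Gamma(t,\mu^U)$ then satisfies $f*\mathcal N(0,I_d)=0$ on a dense set, and hence everywhere. Since $f$ is tempered and the Fourier transform of a Gaussian has no zeros, $f=0$.

For (b), multiply the $c_j$ by a small constant to obtain density. By \eqref{eq:usc}, the diameter of $\Gamma(t,\mu)$ in a metric for $\BB_R$ is upper semicontinuous. Its zero set is therefore a $G_\delta$.
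\end{proof}

Genericity alone says nothing about the beliefs that the controller meets. With finite-dimensional measurements, the posteriors produced by one control form a finite-dimensional family, which could lie entirely in the exceptional set. We rule this out in two situations.

Say that the dynamics has \emph{backward uniqueness} if $P^\alpha_{s,t}f=0$ implies $f=0$, for all $\alpha\in\cA$, $s\le t$ and $f\in\BB_1$. Appendix~\ref{app:backward} verifies this property in each of the following cases:
\begin{itemize}
\item[(E)] $b$ and $\sigma$ are bounded, $\sigma$ does not depend on $a$, and $\sigma\sigma^\top$ is uniformly positive definite;
\item[(L)] $b(x,a)=Mx+b_0(a)$ for a matrix $M$, and $\sigma$ does not depend on $x$.
\end{itemize}

\begin{theorem}[Differentiability along optimal paths]\label{thm:paths}
Let Assumption~\ref{ass:data} hold.
\begin{enumerate}[label=(\alph*)]
\item Suppose that the dynamics has backward uniqueness and that $(s,\mu)$ is regular. Then, under any optimal relaxed control from $(s,\mu)$, almost surely $(t,\mu_t)$ is regular for all $t\ge s$ in $\TT$.
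\item Let $(s,\mu)$ be arbitrary. There is a dense $G_\delta$ set of perturbations
\[
 e=(\varphi,\chi_1,\dots,\chi_n)\in\mathcal E\coloneqq C([0,T]\times A)\times C(B)^n
\]
for which the problem with costs $\ell+\varphi(t,a)$ and $h_i+\chi_i(\beta)$ has the following properties. Its optimal relaxed control from $(s,\mu)$ is unique up to null sets, and almost surely $(t,\mu_t)$ is regular for that problem for all $t\ge s$ in $\TT$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) By Theorem~\ref{thm:DPP}, the control is almost surely optimal at each stage. It suffices to pass regularity along one interval and across one measurement.

Let $(s,\mu)$ be regular, let $\alpha$ minimize $J_i(s,\mu;\cdot)$, and let $t\ge s$ lie in $I_i$. For $p\in\Gamma(t,\mu_t)$, concatenate $\alpha$ with a minimizer generating $p$. By \eqref{eq:adjoint} and the remark after \eqref{eq:concat},
\[
 P^\alpha_{s,t}p+\int_s^tP^\alpha_{s,r}\,\delta\ell(r,\mu_r,\alpha_r)\,\dd r\in\Gamma(s,\mu).
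\]
Two elements of $\Gamma(t,\mu_t)$ thus have the same image under $P^\alpha_{s,t}$. By backward uniqueness they coincide.

Next let $(t_i^-,\nu)$ be regular, and let $\beta$ minimize $Q_i(\nu,\cdot)$. For $x\in\mathbb Q^d$, choose Borel selections $p^y_+$ and $p^y_-$ that maximize and minimize $p(x)$ over $\Gamma(t_i,\cK^y_\beta\nu)$. Both give the same function in \eqref{eq:adjoint-jump}, so
\[
 \int L^y_\beta(x)\bigl(p^y_+(x)-p^y_-(x)\bigr)\,\Lambda(\dd y)=0.
\]
The likelihood is positive, so the nonnegative difference vanishes for $\Lambda$-a.e.\ $y$. As $\mathbb Q^d$ is countable and dense, $(t_i,\cK^y_\beta\nu)$ is regular for $\Lambda$-a.e.\ $y$.

(b) The perturbed value is $v(e)=\inf_u\{J(s,\mu;u)+\Xi_u(e)\}$, where $u$ ranges over relaxed controls and
\[
 \Xi_u(e)=\E\Bigl[\int_s^T\varphi(t,\alpha_t)\,\dd t+\sum_{i:\,t_i^-\ge s}\chi_i(\beta_i)\Bigr].
\]
The $\Xi_u$ are uniformly bounded linear functionals, so $v$ is concave and Lipschitz. By Mazur's theorem \cite[Theorem 1.20]{Phe93}, a continuous concave function on a separable Banach space is G\^ateaux differentiable on a dense $G_\delta$ set. Fix $e$ in this set. The perturbed data satisfy Assumption~\ref{ass:data}, and all objects now refer to them. For every optimal $u$, the functional $\Xi_u$ is a supergradient of the concave function $v$ at $e$. Hence all optimal controls have the same $\Xi_u$.

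Fix an optimal $u$, a stage $i$, and $\varphi'\in C([0,T]\times A)$ vanishing for $t\notin(s_i,t_{i+1})$. Among the minimizers of $J_i(s_i,\nu;\cdot)$, choose Borel selections $\alpha^+(\nu)$ and $\alpha^-(\nu)$ that maximize and minimize $\int\varphi'(t,\alpha_t)\,\dd t$. Let $u^\pm$ follow $u$ until $s_i$, use $\alpha^\pm(\mu_{s_i})$ during this stage, and use Borel minimizers afterwards. Both are optimal by Theorem~\ref{thm:DPP}. Therefore
\[
 \E\int\bigl[\varphi'(t,\alpha^+_t(\mu_{s_i}))-\varphi'(t,\alpha^-_t(\mu_{s_i}))\bigr]\,\dd t=0.
\]
The time integral is nonnegative, so it vanishes almost surely. Let $\varphi'$ range over a countable dense family. It follows that, almost surely, all minimizers of $J_i(s_i,\mu_{s_i};\cdot)$ agree on $[s_i,t_{i+1}]$. The same argument with test functions in $C(B)$ shows that $Q_i(\mu_{t_i^-},\cdot)$ almost surely has one minimizer. By forward induction, every optimal control agrees with $u$ up to null sets.

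Regularity follows by backward induction, starting from the singleton $\Gamma(T,\mu_T)$. Suppose that $(t_{i+1}^-,\mu_{t_{i+1}^-})$ is almost surely regular. By concatenation, the minimizer from each $(t,\mu_t)$, $s_i\le t\le t_{i+1}^-$, is unique on the rest of the stage. So \eqref{eq:adjoint} produces only one function, and all these points are regular.

If $(t_i,\mu_{t_i})$ is almost surely regular and $t_i^-\ge s$, condition on the earlier observations. Since the density of $Y_i$ is positive, almost surely $(t_i,\cK^y_{\beta_i}\mu_{t_i^-})$ is regular for $\Lambda$-a.e.\ $y$. Then \eqref{eq:adjoint-jump} produces only one function. As $\beta_i$ is the only minimizer, $(t_i^-,\mu_{t_i^-})$ is regular.
\end{proof}

\section{A controlled Ornstein--Uhlenbeck model}\label{sec:OU}

Consider the model of \cite[Section 2]{BDRT24},
\[
 \dd X_t=(-\theta X_t+\alpha_t)\,\dd t+\sigma\,\dd W_t,\qquad Y_i=X_{t_i}+\beta_iZ_i,
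\]
with the controls restricted to compact intervals $A\subset\R$ and $B\subset(0,\infty)$. For $C>0$, take
\[
 \ell(t,\mu,a)=\ip{\mu}{x^2+O(t,\cdot)}+Ca^2,\qquad h_i(\mu,\beta)=\frac1\beta,\qquad g(\mu)=\ip{\mu}{x^2}.
\]
Here $O$ is continuous and $O(t,\cdot)$ is bounded in $C^3_b$ uniformly in $t$. It may be a smoothed obstacle penalty and need not be convex.

By Example~\ref{ex:data}, Assumption~\ref{ass:data} holds with $\kappa=2$ and $m=4$. So Theorem~\ref{thm:HJB} applies to every prior with a finite fourth moment, Gaussian or not. An ordinary optimal control exists. The optimal controls are exactly those for which, almost surely, each $\beta_i$ minimizes $Q_i(\mu_{t_i^-},\cdot)$ and
\[
 \alpha_t=\Pi_A\Bigl(-\frac1{2C}\int_\R\partial_x\dV(t,\mu_t)(x)\,\mu_t(\dd x)\Bigr)\quad\text{for a.e.\ }t,
\]
where $\Pi_A$ is the projection onto $A$. The dynamics is of type (L). By Theorems~\ref{thm:generic} and~\ref{thm:paths}(a), for a dense $G_\delta$ set of priors, almost surely $V$ is differentiable and solves \eqref{eq:classical} at every point of the optimal path.

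\appendix

\section{Details on the propagators}\label{app:linear}

We prove Lemma~\ref{lem:linear}. For an $A$-valued step function $\alpha$, let $X^{s,x}$ solve the stochastic differential equation with generator $\cG(\alpha_t)$, and let $P^\alpha_{s,t}$ be its transition kernel. We use the following classical facts \cite[Chapter 2]{Kry80}, whose constants do not depend on $\alpha$. For all $r\ge0$,
\[
 \E\,w_r(X^{s,x}_t)\le C_rw_r(x),\qquad\E|X^{s,x}_t-X^{s,x}_{t'}|^2\le Cw_2(x)|t-t'|.
\]
The solution has three derivatives in $x$ in the $L^r$ sense, $2\le r<\infty$, with uniformly bounded moments. If $f\in C^3$ has derivatives of polynomial growth, one may differentiate $\E f(X^{s,x}_t)$ under the expectation, and the backward Kolmogorov equation holds.

These facts give (b) for step controls, after mollifying $f$. It\^o's formula gives \eqref{eq:FP}.

Extend the curves $t\mapsto\mu P^\alpha_{s,t}$ and $s\mapsto P^\alpha_{s,t}f$ as constants to $[0,T]$. Let $\mu$ range over a compact subset of $\cP$. For $N,N'>0$,
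\[
 \ip{\mu P^\alpha_{s,t}}{w_m1_{\{|x|>N\}}}\le C\ip{\mu}{w_m1_{\{|x|>N'\}}}+\frac{C(1+N')^{m+1}}{N},
\]
so the forward curves stay in a compact subset of $\cP$. They are equicontinuous by the increment bound. For $f\in\BB_R$, the backward curves stay in $\BB_{CR}$ and are Lipschitz in time, locally uniformly in $x$. By the Arzel\`a--Ascoli theorem, both families of curves are relatively compact.

By \eqref{eq:pairing}, both equations pass to the limit when the curves converge uniformly and the controls converge in $\cA$. Since step functions are dense, both equations have solutions for every $\alpha\in\cA$, lying in the closures of these families.

Let $\mu_r$ be any continuous solution of \eqref{eq:FP}, and let $v_r$ be any solution of the backward equation that is continuous with values in a ball. For $r<r'$,
\[
 \ip{\mu_{r'}}{v_{r'}}-\ip{\mu_r}{v_r}=\int_r^{r'}\bigl[\ip{\mu_\theta}{\cG(\alpha_\theta)v_{r'}}-\ip{\mu_r}{\cG(\alpha_\theta)v_\theta}\bigr]\,\dd\theta.
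\]
By \eqref{eq:pairing}, this is $o(r'-r)$ uniformly. So $\ip{\mu_r}{v_r}$ is constant, which proves uniqueness for both equations.

Define $P^\alpha_{s,t}(x,\cdot)$ as the forward solution started from $\delta_x$. The same duality gives $v_s=P^\alpha_{s,t}f$ and $\mu_t=\mu P^\alpha_{s,t}$. Finally, (c) follows from compactness, passage to the limit and uniqueness. \qed

\section{Derivation of backward uniqueness}\label{app:backward}

In case (L), $P^\alpha_{s,t}f(x)=\E f(e^{M(t-s)}x+Z)$ for a possibly degenerate Gaussian vector $Z$ that does not depend on $x$. The matrix is invertible and the characteristic function of $Z$ has no zeros. Taking Fourier transforms shows that $P^\alpha_{s,t}f=0$ implies $f=0$.

In case (E) we use the Dirichlet quotient argument of Bardos and Tartar \cite{BT73}. Let $f\in\BB_1$ be nonzero, and put
\[
 \phi(r)=e^{-w_1}P^\alpha_{t-r,t}f,\qquad\mathsf A=-\tfrac12\operatorname{div}(\sigma\sigma^\top D\,\cdot\,).
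\]
By Lemma~\ref{lem:linear}, $\phi$ is bounded in $H^2(\R^d)$ and Lipschitz in time with values in $L^2(\R^d)$. The function $F=\phi'+\mathsf A\phi$ is a combination of $\phi$ and $D\phi$ with bounded coefficients. By ellipticity, with $L^2$ norms and inner products,
\[
 \|F\|^2\le C\bigl(\|\phi\|^2+(\mathsf A\phi,\phi)\bigr).
\]
As long as $\phi\ne0$, the quotient $N=(\mathsf A\phi,\phi)/\|\phi\|^2$ is absolutely continuous and satisfies
\[
 N'=\frac{2(\mathsf A\phi-N\phi,F)-2\|\mathsf A\phi-N\phi\|^2}{\|\phi\|^2}\le\frac{\|F\|^2}{2\|\phi\|^2}\le C(1+N).
\]
So $N$ stays bounded. Since $(\log\|\phi\|^2)'\ge-C(1+N)$, the function $\phi$ cannot reach zero on $[0,t-s]$. Thus $P^\alpha_{s,t}f\ne0$. \qed

\end{document}
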